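\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF MODULARITY CONSISTENCY\\[2pt] IN HETEROGENEOUS NETWORKS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Modularity maximization divides a network with several types of nodes into communities without being told how many there are. Zhang and Chen stated that it is consistent under a heterogeneous stochastic blockmodel whenever the expected degree diverges and a sign condition, summed over the edge types, holds. We show that this statement is false as printed, and we give a short proof of a corrected form. The correction adds one explicit condition, which is vacuous for one node type, holds in all of their simulation settings, and has the best possible constant. The proof counts wrongly treated pairs of nodes and uses only Bernstein's inequality and averaging. It allows any number of fitted communities and gives an error rate. It also yields a necessary and sufficient condition for all near-maximizers of the modularity to be consistent.
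\end{quotation}

\section{Introduction}

Many networks contain several kinds of nodes, such as the authors, papers and conferences of a bibliography. To find communities in such \emph{heterogeneous networks}, Zhang and Chen (2018) extended the modularity of Newman and Girvan (2004) by centering and scaling each type of edge separately. Their main result, Theorem 2, states that under a stochastic blockmodel the maximizer misclassifies a vanishing fraction of the nodes. We refer throughout to the arXiv version of their paper.

There are two established routes to results of this kind. The first, due to Bickel and Chen (2009) and Zhao et al.\ (2012), is the one Zhang and Chen follow. It expands the population modularity in confusion matrices, shows that the maximizer is unique, and concludes by continuity, with the number of fitted labels held fixed. Bhamidi et al.\ (2026) treated near-maximizers in the balanced planted partition model by solving a quadratic program over these matrices. The second route was developed for semidefinite relaxations by Gu\'edon and Vershynin (2016) and Chen et al.\ (2018). It works with pairs of nodes, controls the noise by Grothendieck's inequality, and recovers labels by an eigenvector or a $k$-median step.

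In this paper we do three things. First, we show that the theorem of Zhang and Chen cannot be proved as stated. Their hypothesis admits pairs of models that no estimator can tell apart. It also admits bipartite models in which modularity prefers a wrong partition, although every within-community edge is more likely than every between-community edge. Second, we add a condition that ties the node types together and prove their conclusion in the same degree regime, with a rate and with no bound on the number of fitted communities. Third, we show that the argument covers every model in which the true partition is separated from its competitors in population modularity, and that consistency fails whenever a competitor is better. Only exact ties are left undecided.

The proof consists of three short lemmas, and several of its devices are borrowed. The bound over sign vectors and the comparison of partitions through pairs follow Gu\'edon and Vershynin (2016). In place of Grothendieck's inequality we give each fitted community a random sign. This is a form of the random merging of Dinh and Thai (2011), also used by Janson et al.\ (2026). We return from pairs to labels with random pivots, a device familiar from correlation clustering (Ailon et al., 2008). The remaining step is a triangle inequality along a spanning tree of the node types. For one type it reduces to the sign comparison of Zhao et al.\ (2012).

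Section 2 recalls the null model and the modularity function. Section 3 states the consistency results, Section 4 gives the counterexamples, and Section 5 compares the proofs. All proofs are in the Supplementary Material at the end.

\section{Modularity Function for Heterogeneous Networks}

Consider a simple undirected graph on $n$ nodes, of which $n_l$ have type $l$, for $l=1,\ldots,L$. Let $A^{[lh]}$ be the block of the adjacency matrix with rows of type $l$ and columns of type $h$; the case $l=h$ is included. A prime on a vector or matrix denotes its transpose, and $\one$ is a vector of ones.

\subsection{Null Model}

The null model is uniform over the simple graphs in which every block has the observed row and column sums. The following estimate is not needed for consistency. We include it because it gives the other theorem of Zhang and Chen without asymptotic enumeration.

\begin{theorem}\label{null}
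Fix a block $A^{[lh]}$ with row sums $d_i$ and column sums $\tilde d_j$, all at most $d$, and with total sum $N>2d(d+1)$. Under the null model,
\[
0\le E(A^{[lh]}_{ij})\le \frac{d_i\tilde d_j}{N-2d(d+1)}.
\]
In particular, if $d\le(\log k)^{1/3}$ and $N\ge k$, where $k\to\infty$, then
\[
E(A^{[lh]}_{ij})=d_i\tilde d_j/N+O\{(\log k)^{2/3}/k\}.
\]
\end{theorem}

Taking $k=n_l$ for $l=h$ and $k=\max(n_1,\ldots,n_L)$ otherwise gives their Theorem 1 and Corollary 1, whose remainders are $o(e^{(\log k)^{4/5}}/k)$ and $o(k^{-3/4})$, respectively. These remainders absorb the leading term, which is why an upper bound suffices.

\subsection{Modularity Function}

For a nonnegative matrix $B\ne0$, put
\[
M(B)=\frac{B}{\one'B\one}-\frac{(B\one)(\one'B)}{(\one'B\one)^2},
\]
and put $M(0)=0$. Let $\mathcal M$ be the $n\times n$ matrix with blocks $M(A^{[lh]})$. An \emph{assignment} $e$ gives each node $i$ a label $e_i\in\{1,2,\ldots\}$. The modularity of Zhang and Chen is
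\[
Q(e)=\frac1{L^2}\sum_{i,j}\mathcal M_{ij}\,I(e_i=e_j).
\]

\section{Consistency}

In the heterogeneous stochastic blockmodel, node $i$ belongs to a community $c_i\in\{1,\ldots,K\}$. Distinct nodes $i$ and $j$, of types $l$ and $h$, are joined with probability $\rho_nP^{[lh]}_{c_ic_j}$, independently over unordered pairs. The integers $K,L$ and the nonnegative matrices $P^{[lh]}=(P^{[hl]})'$ are fixed. We assume throughout that $\lambda_n=n\rho_n\to\infty$.

The \emph{cell} $u=(l,a)$ is the set of nodes of type $l$ in community $a$, and $U_a$ is the collection of the $L$ cells of community $a$. We assume that $|u|/n\to\pi^{[l]}_a>0$. This includes the fixed positive proportions used by Zhang and Chen.

Let $\err(e)$ be the fraction of nodes with $e_i\ne c_i$, minimized over one-to-one renamings of the labels. The modularity is \emph{consistent} if $\err(\hat e)\to0$ in probability for every choice of maximizer $\hat e$ of $Q$.

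Define the $K\times K$ matrices
\[
W^{[lh]}=M\Big(\big(\pi^{[l]}_a\pi^{[h]}_bP^{[lh]}_{ab}\big)_{a,b}\Big),\qquad S=\sum_{l,h}W^{[lh]}.
\]
The hypothesis of Zhang and Chen is
\begin{equation}\label{sum}
S_{aa}>0\quad\text{and}\quad S_{ab}<0\qquad\text{for all }a\ne b.
\end{equation}
Their statement centers $W^{[lh]}$ with the row sums on both sides, whereas their modularity and their proof use row and column sums, as we do. The two versions agree in both examples of Section 4.

For cells $u=(l,a)$ and $v=(h,b)$, define the symmetric weights
\[
w_{uv}=\begin{cases}W^{[lh]}_{ab},&a=b,\\ -W^{[lh]}_{ab},&a\ne b.\end{cases}
\]
A positive weight rewards the correct treatment of a pair of cells, and a negative weight rewards the wrong one. Condition \eqref{sum} says that $s_{ab}=\sum_{u\in U_a,\,v\in U_b}w_{uv}$ is positive for all $a,b$. It prevents whole communities from merging, but it does not hold the cells of a community together. For that purpose let
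\[
\nu_a=\sum_{u\in U_a}\sum_v\max(-w_{uv},0)
\]
be the total negative weight at community $a$, and require that
\begin{equation}\label{link}
\text{for each $a$, the graph on $U_a$ joining $u\ne v$ when $w_{uv}>\nu_a$ is connected.}
\end{equation}

\begin{theorem}\label{main}
Assume \eqref{sum} and \eqref{link}. There is a constant $C$, depending only on $P$ and $\pi$, such that for large $n$, with probability at least $1-2L^2\exp(-0.3n)$, every assignment $e$ satisfies
\[
\err(e)\le C\big[\max\{Q(c)-Q(e),0\}+\lambda_n^{-1/2}\big].
\]
In particular, $Q$ is consistent, whether it is maximized over all assignments or over those with labels in $\{1,\ldots,K\}$.
\end{theorem}

Condition \eqref{link} is vacuous for $L=1$. If no weight is negative, it asks only that the types be connected through blocks with $W^{[lh]}_{aa}>0$. Other blocks may be empty, as in multipartite networks, or carry no signal. For instance, suppose that the communities have equal sizes within each type. A nonzero block $P^{[lh]}=p\one\one'+qI$ with $q\ge0$ then has
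\[
W^{[lh]}=\frac{q}{K^2p+Kq}\Big(I-\frac{\one\one'}{K}\Big).
\]
All three simulation settings of Zhang and Chen have blocks of this form, with $L=2$ and $q>0$ in the cross-type block. Theorem \ref{main} therefore covers them.

We next give the exact condition behind Theorem \ref{main}. Call a pair of nodes \emph{wrong} if
\[
D_{ij}=|I(e_i=e_j)-I(c_i=c_j)|
\]
equals one. Let $\Delta_{uv}(e)$ be the average of $D_{ij}$ over $(i,j)\in u\times v$, and put
\[
\Delta_*(e)=\max_{u,v}\Delta_{uv}(e),\qquad \ell(e)=\sum_{u,v}w_{uv}\Delta_{uv}(e).
\]
We shall see that $\ell(e)/L^2$ is the population value of $Q(c)-Q(e)$. If $r_u$ is the distribution of labels in cell $u$, then $\Delta_{uv}$ is $1-r_u'r_v$ for cells in the same community and $r_u'r_v$ otherwise. These formulas define $\Delta_*(r)$ and $\ell(r)$, without reference to $n$, for every \emph{profile} $r=(r_u)$ of finitely supported label distributions. A \emph{near-maximizer} is a sequence $\hat e$ with $Q(\hat e)\ge\max_eQ(e)-o_P(1)$.

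\begin{theorem}\label{exact}
Neither \eqref{sum} nor \eqref{link} is assumed here.
\begin{enumerate}
\item[(i)] Every near-maximizer has $\err(\hat e)\to0$ in probability if and only if
\begin{equation}\label{sep}
\inf\{\ell(r):\Delta_*(r)\ge\epsilon\}>0\quad\text{for every }\epsilon>0.
\end{equation}
\item[(ii)] If $\ell(r)<0$ for some profile $r$, then there is $\epsilon>0$ such that $\Pr\{\err(\hat e)>\epsilon\}\to1$ for every near-maximizer. In particular, $Q$ is inconsistent.
\end{enumerate}
The same holds if assignments and profiles are both restricted to the labels $1,\ldots,K$.
\end{theorem}

With $K$ labels the profiles form a compact set, so \eqref{sep} says precisely that the true partition is the unique population maximizer up to renaming. This is the property through which the original proof passes. Theorem \ref{exact} thus gives the conclusion of Zhang and Chen in every model that has this property.

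\section{Counterexamples}

In both examples $L=2$, all cells have the same size, and $\rho_n\to0$ is any sequence with $\lambda_n\to\infty$.

\medskip
\noindent\textbf{Example 1: indistinguishable models.}
Let $K=2$, $|t|<1$ and
\[
P^{[11]}=P^{[22]}=\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
P^{[12]}=\begin{pmatrix}2+t&2-t\\2-t&2+t\end{pmatrix}.
\]
Then $S_{11}=S_{22}=-S_{12}=(1+t)/4$, so \eqref{sum} holds. Exchange the two communities among the nodes of type 2 and replace $t$ by $-t$. The law of the graph is unchanged and \eqref{sum} still holds, but the two true partitions disagree on half of the nodes. Hence no estimator is consistent in both models. Condition \eqref{link} holds exactly when $t>0$.

\medskip
\noindent\textbf{Example 2: an assortative bipartite model.}
Let $K=3$, $0\le t<1$, $P^{[11]}=P^{[22]}=0$ and
\[
P^{[12]}=\begin{pmatrix}3&2+t&1-t\\1-t&3&2+t\\2+t&1-t&3\end{pmatrix}.
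\]
Every diagonal entry exceeds every other entry. Here $W^{[12]}=(P^{[12]}-2\one\one')/18$, so $S_{aa}=1/9$ and $S_{ab}=-1/18$ for $a\ne b$, and \eqref{sum} holds. Give one label to the cells $(1,1),(2,1),(2,2)$ and another to $(1,2),(1,3),(2,3)$. This profile has
\[
\ell=\frac{2\{3-(2+2t)\}}{18}=\frac{1-2t}{9}.
\]
By Theorem \ref{exact}(ii), $Q$ is inconsistent for $t>1/2$. On the other hand, the two cells of a community are joined by the weight $1/18$, and $\nu_a=2t/18$. Thus \eqref{link} holds exactly when $t<1/2$. It follows that $\nu_a$ in \eqref{link} cannot be replaced by $\theta\nu_a$ for any $\theta<1$.

\medskip
The step that fails in Zhang and Chen (2018) is the inequality in their Section S2 that replaces the signs attached to fitted labels by those attached to true labels. Its coefficients depend on the node types, so the termwise comparison needs the sign of each $w_{uv}$, while \eqref{sum} controls only the sums $s_{ab}$. Theorem 1 of Zhang et al.\ (2022) uses the same summed condition for dynamic networks, and Example 2 also applies to its case of a single time point.

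\section{Discussion}

Like the earlier proofs, ours compares the modularity with its population version. The saving comes from the fact that the population loss is linear in the fractions of wrong pairs. For Theorem \ref{main}, one linear inequality and a choice of pivots replace the expansion in confusion matrices, the uniqueness lemma of Bickel and Chen, and the continuity argument. Compared with the semidefinite route, we need neither Grothendieck's inequality nor the analysis of a clustering step. The random signs also remove any dependence on the number of fitted communities.

We have not decided the behavior of exact maximizers in the tied case, where $\ell\ge0$ but \eqref{sep} fails. We do not claim that the rate $\lambda_n^{-1/2}$ is optimal. Theorem \ref{main} applies to the output of any algorithm that nearly attains $Q(c)$, but it does not show that the Louvain method does so.

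\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Ailon, N., Charikar, M., and Newman, A. (2008). Aggregating inconsistent information: ranking and clustering. \textit{Journal of the ACM} \textbf{55}, Article 23.
\item Bhamidi, S., Gamarnik, D., van der Hofstad, R., Litvak, N., Pra{\l}at, P., Skerman, F., and Tousinejad, Y. (2026). The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911.
\item Bickel, P. J., and Chen, A. (2009). A nonparametric view of network models and Newman--Girvan and other modularities. \textit{Proceedings of the National Academy of Sciences} \textbf{106}, 21068--21073.
\item Chen, Y., Li, X., and Xu, J. (2018). Convexified modularity maximization for degree-corrected stochastic block models. \textit{The Annals of Statistics} \textbf{46}, 1573--1602.
\item Dinh, T. N., and Thai, M. T. (2011). Finding community structure with performance guarantees in scale-free networks. \textit{Proceedings of the Third IEEE International Conference on Social Computing}, 888--891.
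\item Gu\'edon, O., and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. \textit{Probability Theory and Related Fields} \textbf{165}, 1025--1049.
\item Janson, S., Lo, T. Y. Y., McDiarmid, C., Skeja, A., and Skerman, F. (2026). Graphon colourings and limits of graph partitions. arXiv:2610.38599.
\item McKay, B. D. (1981). Subgraphs of random graphs with specified degrees. \textit{Congressus Numerantium} \textbf{33}, 213--223.
\item Newman, M. E. J., and Girvan, M. (2004). Finding and evaluating community structure in networks. \textit{Physical Review E} \textbf{69}, 026113.
\item Zhang, J., and Chen, Y. (2018). Modularity based community detection in heterogeneous networks. arXiv:1803.07961. Journal version: \textit{Statistica Sinica} \textbf{30} (2020), 601--629.
\item Zhang, M., Zhang, J., and Dai, W. (2022). Fast community detection in dynamic and heterogeneous networks. arXiv:2210.13596.
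\item Zhao, Y., Levina, E., and Zhu, J. (2012). Consistency of community detection in networks under degree-corrected stochastic block models. \textit{The Annals of Statistics} \textbf{40}, 2266--2292.
\end{description}

\bigskip
\centerline{\large\bf Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{null}}

We use the switching method, as in McKay (1981). Under the null model, the block is uniform on the set $\Sigma$ of simple graphs, bipartite if $l\ne h$, with its given degrees. Let $\Sigma_{ij}$ consist of those that contain the edge $ij$.

Given a graph in $\Sigma_{ij}$, choose a nonzero entry $(y,x)$ of the block such that $x$ is neither $i$ nor a neighbor of $i$, and $y$ is neither $j$ nor a neighbor of $j$. There are at least $N-2d(d+1)$ choices. The four nodes are distinct, and replacing the edges $ij,yx$ by $ix,yj$ gives a graph in $\Sigma$. Each graph arises in at most $d_i\tilde d_j$ ways, since in it $x$ is a neighbor of $i$ and $y$ is a neighbor of $j$. Hence
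\[
|\Sigma_{ij}|\{N-2d(d+1)\}\le|\Sigma|\,d_i\tilde d_j,
\]
which is the first claim. Under the further assumptions, both $E(A^{[lh]}_{ij})$ and $d_i\tilde d_j/N$ are $O\{(\log k)^{2/3}/k\}$, and so is their difference. \qed

\section{Proof of Theorem \ref{main}}

The only external result we use is the following.

\medskip
\noindent\textbf{Bernstein's inequality.} \textit{If $X$ is a sum of independent centered variables, each at most $b$ in absolute value, and $\operatorname{var}(X)\le\sigma^2$, then $\Pr(|X|>t)\le2\exp\{-t^2/(2\sigma^2+2bt/3)\}$ for $t>0$.}

\medskip
Let $w^n$ denote the weights computed with the proportions $|u|/n$ in place of their limits, so that $w^n\to w$.

\begin{lemma}[Random signs]\label{signs}
There is a constant $C_1$ such that for large $n$, with probability at least $1-2L^2\exp(-0.3n)$, every assignment satisfies
\[
\Big|L^2\{Q(c)-Q(e)\}-\sum_{u,v}w^n_{uv}\Delta_{uv}(e)\Big|\le C_1\lambda_n^{-1/2}.
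\]
\end{lemma}

\begin{proof}
Rescale $\rho_n$ by a constant so that the largest entry of $P$ is 1, and write $\lambda=\lambda_n\in[1,n]$. Blocks with $P^{[lh]}=0$ contribute nothing. For any other block $A=A^{[lh]}$, put $\bar A_{ij}=\rho_nP^{[lh]}_{c_ic_j}$, also when $i=j$. Then $\one'\bar A\one\ge\beta n\lambda$ for a constant $\beta>0$.

For vectors $x,y$ with entries $\pm1$, the sum $x'(A-EA)y$ has one independent term for each of at most $n^2/2$ unordered pairs. Bernstein's inequality with $b=2$, $\sigma^2=2n\lambda$ and $t=4n\sqrt\lambda$ gives a tail of at most $2\exp(-12n/7)$. Replacing $EA$ by $\bar A$ changes the sum by at most $\lambda\le n\sqrt\lambda$. A union bound over at most $4^n$ pairs $(x,y)$ and $L^2$ blocks shows that, with the stated probability,
\[
|x'(A-\bar A)y|\le5n\sqrt\lambda\quad\text{for all blocks and all sign vectors }x,y.
\]
Fix a graph with this property. For large $n$ it has $\one'A\one>0$. The ratio $f(x,y)=x'Ay/\one'A\one$ and its analogue $\bar f$ for $\bar A$ lie in $[-1,1]$, and
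\[
|f-\bar f|=\frac{|x'(A-\bar A)y-f\cdot\one'(A-\bar A)\one|}{\one'\bar A\one}\le\frac{10}{\beta\sqrt\lambda}.
\]
Let $\bar{\mathcal M}$ have the blocks $M(\bar A)$. Since $x'M(A)y=f(x,y)-f(x,\one)f(\one,y)$, summing over the blocks gives
\[
|z'(\mathcal M-\bar{\mathcal M})z|\le\frac{30L^2}{\beta\sqrt\lambda}\quad\text{for all }z\in\{\pm1\}^n.
\]

Given $e$, attach an independent uniform sign to each label, and let $z_i$ be the sign of $e_i$. The mean of $z_iz_j$ is $I(e_i=e_j)$. The same bound therefore holds for $|\sum_{i,j}(\mathcal M-\bar{\mathcal M})_{ij}I(e_i=e_j)|$. Finally, $\bar{\mathcal M}$ is constant on each $u\times v$, and there
\[
\bar{\mathcal M}_{ij}\{I(c_i=c_j)-I(e_i=e_j)\}=\frac{w^n_{uv}D_{ij}}{|u|\,|v|}.
\]
Summing over $i,j$ proves the lemma with $C_1=60L^2/\beta$.
\end{proof}

\begin{lemma}[Spanning trees]\label{trees}
Under \eqref{sum} and \eqref{link}, there is $\gamma>0$ such that $\sum_{u,v}w^n_{uv}\Delta_{uv}(e)\ge\gamma\Delta_*(e)$ for all large $n$ and all $e$.
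\end{lemma}

\begin{proof}
For $L=1$ all the weights have positive limits, and the claim is immediate. Let $L\ge2$, and fix a spanning tree of each graph in \eqref{link}. In this proof, compute $s_{ab}$ and $\nu_a$ from $w^n$, and let $\kappa_a$ be the least value of $w^n$ on the edges of the tree on $U_a$. The numbers $s_{ab}$ and $\kappa_a-\nu_a$ have positive limits, so they all exceed some $\gamma>0$ for large $n$.

If $c_i=c_k$, then $|D_{ij}-D_{kj}|\le D_{ik}$ for every $j$, because the left side vanishes when $e_i=e_k$. Averaging gives
\[
|\Delta_{uv}-\Delta_{\tilde uv}|\le\Delta_{u\tilde u}\quad\text{for }u,\tilde u\in U_a\text{ and every cell }v.
\]
Let $\delta_a$ be the sum of $\Delta_{u\tilde u}$ over the edges of the tree on $U_a$. Walking along the tree shows that moving $u$ within $U_a$ changes $\Delta_{uv}$ by at most $\delta_a$. Put $\mu_{aa}=0$, and for $a\ne b$ let $\mu_{ab}$ be the minimum of $\Delta_{uv}$ on $U_a\times U_b$. Then
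\begin{equation}\label{sandwich}
0\le\Delta_{uv}-\mu_{ab}\le\delta_a+\delta_b\qquad(u\in U_a,\ v\in U_b).
\end{equation}
For $a\ne b$, this follows by moving $u$ and $v$ to a minimizing pair. For $a=b$, move $u$ to a neighbor of $v$ in the tree.

Now write $\Delta_{uv}=\mu_{ab}+(\Delta_{uv}-\mu_{ab})$ and sum against $w^n$. In the second part, the tree edges, each counted twice, contribute at least $2\sum_a\kappa_a\delta_a$. By \eqref{sandwich}, the other positive weights contribute at least zero, and the negative weights at least $-2\sum_a\nu_a\delta_a$. Hence
\[
\sum_{u,v}w^n_{uv}\Delta_{uv}\ge\sum_{a\ne b}s_{ab}\mu_{ab}+2\sum_a(\kappa_a-\nu_a)\delta_a\ge\gamma\Delta_*,
\]
where the last step uses \eqref{sandwich} again.
\end{proof}

\begin{lemma}[Random pivots]\label{pivots}
Every assignment satisfies $\err(e)\le K\Delta_*(e)$.
\end{lemma}

\begin{proof}
For each $a$, draw a node $p_a$ uniformly from the cell $(1,a)$. Discard every node that forms a wrong pair with some $p_a$. The expected fraction discarded is at most $K\Delta_*$, so some choice of pivots discards no more than this. Let $i,j$ be remaining nodes, and let $a=c_i$. Then $e_i=e_{p_a}$, and $e_j=e_{p_a}$ holds exactly when $c_j=a$. Thus $e$ and $c$ induce the same partition of the remaining nodes, and they agree there after renaming.
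\end{proof}

On the event of Lemma \ref{signs}, the three lemmas give, for every $e$,
\[
\frac{\gamma}{K}\err(e)\le\gamma\Delta_*(e)\le\sum_{u,v}w^n_{uv}\Delta_{uv}(e)\le L^2\{Q(c)-Q(e)\}+C_1\lambda_n^{-1/2}.
\]
A maximizer over any class of assignments containing $c$ has $Q(\hat e)\ge Q(c)$. This proves Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{exact}}

By Lemma \ref{signs} and $w^n\to w$, we have $L^2\{Q(c)-Q(e)\}=\ell(e)+o_P(1)$ uniformly in $e$. Put $\ell_0=\inf_r\ell(r)$, which is at most $\ell(c)=0$. By rounding label counts, every profile is a limit of profiles of assignments, so $\min_e\ell(e)\to\ell_0$. The near-maximizers are therefore exactly the sequences with $\ell(\hat e)\to\ell_0$ in probability. Also, every wrong pair contains a misclassified node, so there are positive constants $C_2,C_3$ such that, for large $n$,
\begin{equation}\label{reverse}
|\ell(e)|\le C_2\Delta_*(e)\le C_3\err(e).
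\end{equation}

If \eqref{sep} holds, then $\ell_0=0$ and every near-maximizer has $\Delta_*(\hat e)\to0$ in probability. Lemma \ref{pivots} gives $\err(\hat e)\to0$ in probability.

If $\ell_0<0$, then \eqref{reverse} shows that every near-maximizer has $\err(\hat e)>|\ell_0|/(2C_3)$ with probability tending to one. This proves (ii), and it proves necessity in (i) in this case.

It remains to consider the case where $\ell_0=0$ and \eqref{sep} fails. There are then $\epsilon>0$ and profiles $r^k$ with $\Delta_*(r^k)\ge\epsilon$ and $\ell(r^k)\to0$. Rounding $r^{k(n)}$, with $k(n)\to\infty$ slowly enough, gives a near-maximizer whose error stays away from zero by \eqref{reverse}. This completes (i). No step changes if the labels are restricted to $1,\ldots,K$. \qed

\end{document}
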